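# The Optimal Evaluation Exponent for Monotone Operator Equations with Low-Dimensional Unknown Elements

Claude

*Autonomous unpublished manuscript*

This paper studies monotone equations and inclusions whose operator is a known maximal monotone part plus a sum of $m$ unknown elements. Each element is monotone, $L$-Lipschitz, and acts on $s$ normalized linear combinations of the variables, where $s$ is fixed. Cost is measured in sweeps: a sweep evaluates every element once, each at a point of its own, and all other computation is free. Suppose the known part is $\mu$-strongly monotone, and let $\kappa=L/\mu$. For $s\ge2$, we give a deterministic derivative-free algorithm that needs $\kappa^{(s-1)/(s+1)}$ sweeps, up to factors polylogarithmic in $m$, $\kappa$, and the accuracy. If $s\ge3$ and the elements are gradients of convex functions whose values are available, the bound becomes $\kappa^{(s-2)/(2s)}$. These bounds are below the orders $\kappa$ and $\sqrt\kappa$ that are optimal for unstructured problems. We prove that neither exponent can be improved, even by randomized algorithms, using block-diagonal variational inequalities over a known polytope. Bounds for merely monotone problems and for convex constrained equations follow.

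## 1. Introduction

The starting point of this work is the problem

$$F(x)=0,\quad x\in\mathscr C, \tag{1}$$

in which $F:\mathbf R^n\to\mathbf R^n$ is a Lipschitz monotone operator and $\mathscr C$ is a closed convex set containing a zero of $F$.

Large problems of this kind are often solved by derivative-free projection methods. For instance, Abubakar et al. [1] modified the three-term directions of Li and Zheng [2] within the framework of Solodov and Svaiter [3], replacing uniform monotonicity by monotonicity. They compared the methods by, among other measures, the number of evaluations of $F$ on problems with up to $10^5$ unknowns. Several of those test problems act on each coordinate separately, and another is tridiagonal, but the methods make no use of this. It is natural to ask how many evaluations are really necessary when a large monotone operator is assembled from small monotone pieces.

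Without structure, the answer is known. For a uniformly (that is, strongly) monotone operator with condition number $\kappa$, the extragradient method needs $O(\kappa\log(1/\varepsilon))$ evaluations [4]. For a merely monotone unconstrained equation, a residual $\varepsilon$ costs $O(1/\varepsilon)$ evaluations [5]. For gradient operators, $\kappa$ improves to $\sqrt\kappa$ [6]. These orders are optimal for deterministic methods in high dimension [5–8]. Cutting-plane methods avoid the condition number at the price of a factor polynomial in $n$ [9].

We consider operators of the form

$$F(x)=\sum_{i=1}^mA_i^TF_i(A_ix),\qquad F_i:\mathbf R^s\to\mathbf R^s, \tag{2}$$

with known matrices $A_i$ and unknown monotone *elements* $F_i$. This is the operator version of the partial separability of Griewank and Toint [10]. Partitioned updates [10] and sparse differencing [11] exploit such structure to approximate derivatives cheaply, but their guarantees require more smoothness than Lipschitz continuity of $F$. Complexity results for finite sums [12, 13] do not restrict the dimension of the summands.

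The closest work is that of Dong et al. [14], which followed work on decomposable submodular functions [15]. They minimize a sum of $m$ nonsmooth convex functions of $s$ variables with a total number of element evaluations that is nearly linear in $ms$. Their evaluations are chosen one after another, so the resulting bound on the number of rounds is also nearly linear in $ms$. Rounds are the relevant cost when the operator is evaluated as a whole or its elements are evaluated in parallel.

In this work, we determine the exponent of the number of rounds for the inclusion

$$0\in H(x)+F(x), \tag{3}$$

where $H$ is a known maximal monotone operator, such as an affine map, a penalty term, or a normal cone. A round, called a *sweep*, returns $F_1(u_1),\dots,F_m(u_m)$ at points $u_i$ chosen by the algorithm. When the $A_i$ select disjoint blocks of coordinates, a sweep is exactly one evaluation of $F$. For fixed $s$ and strongly monotone $H$, we show that the worst-case number of sweeps is $\kappa^a$ up to logarithmic factors, where

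$$a=\frac{s-1}{s+1}\ \text{ for monotone elements }(s\ge2),\qquad a=\frac{s-2}{2s}\ \text{ for gradient elements }(s\ge3). \tag{4}$$

For example, a system of pairwise monotone interactions can be solved in about $\kappa^{1/3}$ sweeps instead of $\kappa$, with only a polylogarithmic dependence on its size. Theorem 1 gives the upper bound and Theorem 2 the lower bound. To our knowledge, both are new. They count evaluations only: the algorithm solves large auxiliary convex programs and is not proposed as a practical solver.

Several tools are borrowed. We use Minty's parametrization [16], Fitzpatrick's function [17], and the polytope approximation of Dudley [18] and Bronshteyn and Ivanov [19]. Minimizing an entropy over a shrinking set is an idea from boosting [20], and recursive regularization appears in [21]. The lower bound combines pointer chasing [22] with coset coding [23].

Notations: $\|\cdot\|$ is the Euclidean norm, $t_+=\max\{t,0\}$, and $P_{\mathscr C}$ and $N_{\mathscr C}$ are the projection and the normal cone. For $p=(u,v)\in\mathbf R^s\times\mathbf R^s$, we put $\psi(p)=u^Tv$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $s$, unless stated otherwise.

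## 2. Motivation and Algorithm

A projection method extracts from an evaluation at $z$ the single inequality $F(z)^T(z-x^*)\ge0$. A sweep gives $m$ inequalities. Indeed, let $G_i$ be the graph of $F_i$ and let $p_i^*=(A_ix^*,F_i(A_ix^*))$. Every observed point $q\in G_i$ satisfies

$$\psi(p_i^*-q)\ge0. \tag{5}$$

Since $p_i^*$ lies in a space of dimension $2s$, we can keep a list of candidates for it and delete those violating (5). The algorithm first samples every element, so that no two remaining candidates violate monotonicity by much. It then chooses sweeps that delete many candidates at once.

**Assumption 1.** The operator $H$ is maximal monotone, and the matrices $A_i\in\mathbf R^{s\times n}$ satisfy $\sum_i\|A_ix\|^2\le\|x\|^2$ for all $x$. Both $H$ and the $A_i$ are known.

**Assumption 2.** One of the following holds, with $L$ known.

- **(M)** $s\ge2$, and each $F_i$ is monotone and $L$-Lipschitz on $\mathbf R^s$.
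- **(G)** $s\ge3$, each $F_i$ is the $L$-Lipschitz gradient of a convex function $f_i$ on $\mathbf R^s$, and an evaluation also returns the value of $f_i$.

**Assumption 3.** The operator $H$ is $\mu$-strongly monotone, with $\mu>0$ known.

Under these assumptions, $F$ is monotone and $L$-Lipschitz, and (3) has a unique solution $x^*$. Put $\kappa=L/\mu$, $\Lambda=\ln(3+m\kappa)$, and

$$d=s-1,\ \ K=\max\{1,\kappa\}\ \text{ in case (M)};\qquad d=s-2,\ \ K=\max\{1,\sqrt\kappa\}\ \text{ in case (G)}. \tag{6}$$

Thus $K^{d/(d+2)}=\kappa^a$ when $\kappa\ge1$. We call $(x,r)$ a *residual pair* if $r\in H(x)+F(x)$. Such a pair satisfies $\|x-x^*\|\le\|r\|/\mu$.

Given a residual pair $(x_0,r_0)$ with $r_0\neq0$, let $R=\|r_0\|/\mu$. We normalize the problem by replacing $F_i$ and $H$ with

$$u\mapsto\frac{F_i(A_ix_0+Ru)-F_i(A_ix_0)}{K\mu R},\qquad x\mapsto\frac{H(x_0+Rx)+F(x_0)}{K\mu R}. \tag{7}$$

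Now $F_i(0)=0$, $H$ is $1/K$-strongly monotone, and $H(0)$ contains a vector of norm $1/K$. In case (M), $F_i$ is $1$-Lipschitz. In case (G), it is $K$-Lipschitz, so $\|v\|^2\le K\psi(p)$ for $p=(u,v)\in G_i$ by cocoercivity, and we take $f_i(0)=0$, so that $f_i\ge0$.

Strong monotonicity of $H$ between $0$ and $x^*$ gives $\sum_i\psi(p_i^*)+\|x^*\|^2/K\le\|x^*\|/K$. Since $\psi\ge0$ on $G_i$, the normalized solution satisfies

$$\|x^*\|\le1,\qquad\sum_i\psi(p_i^*)\le\frac1K,\qquad\sum_i\|p_i^*\|^2\le2. \tag{8}$$

For a target $\theta\in(0,1)$, set

$$\gamma=\frac{\theta^2}{4K},\quad\beta=\frac{\theta^2}{16},\quad\tau=\frac\gamma{4m},\quad\delta=\frac1{\lceil2K^{1/(d+2)}\rceil},\quad\omega(p)=\psi(p)+\delta^2\|p\|^2+\tau. \tag{9}$$

An *enclosure* of $G_i$ is a subset $S_i$ of the ball $\|p\|\le3$ that contains every point of $G_i$ in this ball and satisfies

$$\psi(p)\ge0,\qquad-\psi(p-q)\le c_0\big(\omega(p)+\omega(q)\big)\qquad\text{for all }p,q\in S_i, \tag{10}$$

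where $c_0$ depends only on $s$.

Let $\varphi$ be the Fitzpatrick function of the maximal monotone operator $H-I/K$. It is convex and lower semicontinuous, and $\varphi(x,y)\ge x^Ty$, with equality on the graph of that operator [17].

For a probability distribution $\pi_i$ on a finite list $N_i\subset\mathbf R^{2s}$, write $\mathbb E_i$ for its expectation and $\bar p_i=(\bar u_i,\bar v_i)$ for its mean. For $t\ge0$, let $\Pi(t)$ be the compact convex set of all $(x,\pi_1,\dots,\pi_m)$ such that

$$\|x\|\le1,\qquad\bar u_i=A_ix\ \text{ for all }i,\qquad\sum_i\mathbb E_i\psi\le\frac1K,\qquad\sum_i\mathbb E_i\|p\|^2\le3, \tag{11}$$

$$\sum_i\mathbb E_i\psi+\frac{\|x\|^2}K+\varphi\Big(x,-\frac xK-\sum_iA_i^T\bar v_i\Big)\le-t. \tag{12}$$

Finally, for one distribution $\pi$, define

$$W(\pi)=\sum_p\omega(p)\pi(p),\qquad Z(\pi)=1-\sum_p\pi(p)\ln\pi(p),$$

$$\Phi(\pi)=\sum_p\omega(p)\pi(p)\ln\pi(p)+W(\pi)\ln\frac{W(\pi)}{Z(\pi)}. \tag{13}$$

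**Algorithm 1. Distance reduction.**

**Input.** A residual pair $(x_0,r_0)$ with $r_0\ne0$, and $\theta\in(0,1)$.

**Step 1.** Normalize by (7), and compute enclosures $S_i$ as in Lemma 1 or Lemma 2. With $h=\tau/(100\sqrt{2s})$, let $N_i$ consist of the points $p\in h\mathbf Z^{2s}$ with $\|p\|\le2$ that lie within $\tau/100$ of a point of $S_i$.

**Step 2.** If $\Pi(\gamma)$ is empty, take the component $x$ of any point of $\Pi(0)$ and return $\hat x=x_0+Rx$.

**Step 3.** Find a minimizer of $\sum_i\Phi(\pi_i)$ over $\Pi(\gamma)$.

**Step 4.** For each $i$, let $q_i=(u,F_i(u))$, where $u$ is the unique solution of

$$u+F_i(u)=(1-\beta)(\bar u_i+\bar v_i). \tag{14}$$

Compute $\tilde q_i$ with $\|\tilde q_i-q_i\|\le\tau/100$.

**Step 5.** Delete from $N_i$ all $p$ with $\psi(p-\tilde q_i)<-\tau/2$, and go to **Step 2**.

Algorithm 1 starts from a small residual but only returns a small distance. The next algorithm converts this back into a small residual. Fix $M\ge2$, depending only on $s$, such that $b=\lceil\log_2(4M+8)\rceil$ satisfies $b\le M^a/2$.

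**Algorithm 2. Residual halving.**

**Input.** $H$, $\mu$, and a residual pair $(x_0,r_0)$. If $r_0=0$, return this pair.

**Step 1.** If $L/\mu\le1/2$, return $x=H^{-1}(-F(x_0))$ and $r=F(x)-F(x_0)$.

**Step 2.** Compute $\hat x$ by Algorithm 1 with $\theta=1/(4M)$.

**Step 3.** Let $H'(x)=H(x)+M\mu(x-\hat x)$. Starting from $(x_0,\,r_0+M\mu(x_0-\hat x))$, apply Algorithm 2 $b$ times in succession, with operator $H'$ and modulus $M\mu$. Call the result $(x,r')$.

**Step 4.** Return $x$ and $r=r'-M\mu(x-\hat x)$.

## 3. Theoretical Results

Lemmas 1–5 concern the normalized problem with $\kappa>1/2$, and their $O(\cdot)$ and $\Omega(\cdot)$ constants may also depend on $\theta$. The index $i$ is dropped when only one element is involved.

We use the following property of the center-of-gravity method [24, Theorem 2.1]. A continuous convex function with values in $[-B,B]$ on a convex body of dimension at most $s$ can be minimized to accuracy $\epsilon$ with $O(\log(2+B/\epsilon))$ evaluations of its value and a subgradient.

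The first two lemmas are the source of the exponents. An enclosure needs only about $\delta^{-(s-1)}$ or $\delta^{-(s-2)}$ samples, whereas a full grid has $\delta^{-s}$ points.

**Lemma 1.** *In case (M), an enclosure can be obtained from $O(\delta^{-(s-1)}\Lambda)$ evaluations.*

*Proof.* For each power of two $\rho\in[\tau/2,2]$, evaluate the element at all points of $\rho\delta\mathbf Z^s$ with maximum norm $\rho$. Let $S$ consist of the points $p$ with $\|p\|\le3$, $\psi(p)\ge0$, and $\psi(p-z)\ge0$ for every observed graph point $z$. It contains the required part of the graph.

Let $p,q\in S$, $\sigma=(\psi(p)+\psi(q))/2$, and $(u,v)=(p+q)/2$. Since $\psi(p-q)=4\sigma-4u^Tv$, it suffices to prove

$$u^Tv\le2\sigma+s\delta^2\|u\|^2+3\sqrt s\,\tau.$$

This is clear if $\|u\|_\infty\le\tau$. Otherwise, choose $t\in(1/2,1]$ such that $\|tu\|_\infty$ is one of the radii $\rho$. Then $tu=\sum_k\lambda_ku_k$ is a convex combination of sample points satisfying $\|u_k-tu\|^2\le s\delta^2t^2\|u\|^2$.

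Let $v_k=F_i(u_k)$, $\bar v=\sum_k\lambda_kv_k$, and $\zeta=\sum_k\lambda_ku_k^Tv_k\ge0$. Averaging the inequalities that define $S$, over $p,q$ and over $k$, gives

$$u^T\bar v+t\,u^Tv\le\sigma+\zeta.$$

By Lipschitz continuity,

$$\zeta-t\,u^T\bar v=\sum_k\lambda_k(u_k-tu)^T\big(v_k-F_i(tu)\big)\le s\delta^2t^2\|u\|^2.$$

As $\zeta/t\ge\zeta$, this yields $u^T\bar v\ge\zeta-s\delta^2t\|u\|^2$. Hence $u^Tv\le\sigma/t+s\delta^2\|u\|^2$. □

**Lemma 2.** *In case (G), an enclosure can be obtained from $O(\delta^{-(s-2)}\Lambda^3)$ evaluations.*

*Proof.* Call the powers of two in $[\tau,8]$ *levels*. Consider every level $\ell$, every power of two $\rho\in[\tau/2,2]$, and every facet $B$ of the cube $[-\rho,\rho]^s$. In the hyperplane of $B$, take the sphere concentric with $B$ of radius $(1+\sqrt s)\rho$. It has a $\delta\rho$-net of $O(\delta^{-(s-2)})$ points. For each net point $y$, find $z_y\in B$ minimizing

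$$\|z-y\|+(2+2\sqrt s)\rho\,\frac{(f(z)-\ell)_+}{\ell}$$

over $B$ to accuracy $\delta^2\rho$. Each minimization takes $O(\Lambda)$ evaluations, which gives the stated total. Let $P_\ell$ be the convex hull of $0$ and all computed points at which $f\le2\ell$.

We claim that every $z\in B$ with $f(z)\le\ell$ is within $2\delta^2\rho$ of $P_\ell$. Since $\|z-y\|\le(1+2\sqrt s)\rho$, comparison with $z$ shows that

$$f(z_y)\le2\ell,\qquad\|y-z_y\|\le\|y-z\|+\delta^2\rho.$$

Let $z'$ be the projection of $z$ onto the convex hull of the $z_y$. Suppose $D=\|z-z'\|>0$, and put $\nu=(z-z')/D$. The ray from $z$ in direction $\nu$ meets the sphere at distance at least $\rho$ from $z$. Choose $y$ within $\delta\rho$ of the meeting point.

Then $\nu^T(y-z)\ge\rho/2$, and the component of $y-z$ orthogonal to $\nu$ has length at most $\delta\rho$. Therefore $\|y-z\|\le\nu^T(y-z)+\delta^2\rho$. On the other hand,

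$$\|y-z_y\|\ge\nu^T(y-z_y)\ge\nu^T(y-z')=\nu^T(y-z)+D.$$

Thus $D\le2\delta^2\rho$, proving the claim.

Let $\ell(p)$ be the smallest level that is at least $\psi(p)$. Define $S$ as the set of $p=(u,v)$ with $\|p\|\le3$ and $\psi(p)\ge0$ such that

(i) $v^Tz\le\psi(p)+2\ell$ for every level $\ell$ and every $z\in P_\ell$;

(ii) $\operatorname{dist}(u/2,P_{\ell(p)})\le2\delta^2\|u\|+\sqrt s\,\tau$.

A graph point satisfies (i), because $v^T(z-u)\le f(z)-f(u)\le2\ell$. It satisfies (ii) trivially if $\|u\|_\infty\le\tau$. Otherwise, $tu$ lies on one of the facets for some $t\in(1/2,1]$, and $f(tu)\le f(u)\le\psi(p)$. The claim applies to $tu$, and scaling by $1/(2t)$ gives (ii), since $0\in P_{\ell(p)}$.

For $p=(u,v)$ and $q=(u',v')$ in $S$, properties (i) and (ii) give

$$v^Tu'\le2\psi(p)+4\ell(q)+4\delta^2\|v\|\|u'\|+6\sqrt s\,\tau.$$

Since $\ell(q)\le2(\psi(q)+\tau)$ and $-\psi(p-q)\le v^Tu'+v'^Tu$, inequality (10) follows. □

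*Remark 1.* In the ball of radius $3$, moving $p$ and $q$ by at most $\tau/100$ changes each of $\psi(p)$, $\omega(p)$, and $\psi(p-q)$ by at most $\tau/8$. Consequently, there is $c_1\ge1$, depending only on $s$, such that for all $p,q\in N_i\cup S_i$,

$$\psi(p)\ge-\frac\tau2,\qquad\omega(p)\ge\delta^2\|p\|^2+\frac\tau2,\qquad-\psi(p-q)\le c_1\big(\omega(p)+\omega(q)\big). \tag{15}$$

*Remark 2.* Let $c$ be the right-hand side of (14). The equation is uniquely solvable by Minty's theorem [16]. Since $\psi(q_i)\ge0$, we have $\|q_i\|^2\le\|c\|^2\le2\|\bar p_i\|^2\le8$, so $q_i\in S_i$.

Step 4 takes $O(\Lambda)$ sweeps. In case (M), iterate the $2^{-1/2}$-contraction $u\mapsto(u-F_i(u)+c)/2$. In case (G), minimize the strongly convex function $f_i(u)+\|u-c\|^2/2$ over $\|u\|\le3$ by the center-of-gravity method. From the approximation $\tilde u$, form $\tilde q_i=(\tilde u,c-\tilde u)$.

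The following lemma shows that the solution is never discarded.

**Lemma 3.** *The set $\Pi(0)$ is always nonempty. When $\Pi(\gamma)$ is empty, every point of $\Pi(0)$ satisfies $\|x-x^*\|<\theta$.*

*Proof.* Round the coordinates of $p_i^*$ independently and without bias to adjacent points of $h\mathbf Z$, and let $\pi_i^*$ be the resulting distribution. Its support is within $\tau/100$ of $p_i^*$, so by (8) it lies in the initial list $N_i$. By (5) and Remark 1, none of its points is ever deleted.

Its mean is $p_i^*$. Independence gives $\mathbb E_i\psi=\psi(p_i^*)$, and also $\mathbb E_i\|p\|^2\le\|p_i^*\|^2+\tau^2$. Hence $(x^*,\pi^*)$ satisfies (11). Since $-F(x^*)\in H(x^*)$, the left-hand side of (12) equals zero. Thus $(x^*,\pi^*)\in\Pi(0)$.

By convexity and the term $\|x\|^2/K$, the midpoint of this point and any $(x,\pi)\in\Pi(0)$ belongs to $\Pi(\|x-x^*\|^2/(4K))$. If $\Pi(\gamma)$ is empty, it follows that $\|x-x^*\|^2<4K\gamma=\theta^2$. □

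Next, we bound from below the amount deleted from one list.

**Lemma 4.** *Let $\pi$ be one of the distributions found in Step 3, and let $D$ be the set deleted from its list in Step 5. Put*

$$g=\psi(\bar p)-\mathbb E\psi,\qquad W=W(\pi),\qquad\alpha=\pi(D),\qquad V=\sum_{p\in D}\omega(p)\pi(p).$$

*Then*

$$(1-\beta)g-\beta\,\mathbb E\psi-\tau\le\frac{2c_1^2}\beta\,(V+\alpha W). \tag{16}$$

*Proof.* By (14), $q-(1-\beta)\bar p$ has the form $(e,-e)$, so $\psi(q-(1-\beta)\bar p)\le0$. Expanding this inequality and using $\psi(q)\ge0$, we obtain

$$\psi(\bar p-q)\le\beta\psi(\bar p)-\frac\beta{1-\beta}\psi(q)\le\beta\psi(\bar p)-\beta\psi(q).$$

Since $\mathbb E\psi(p-q)=\psi(\bar p-q)-g$, it follows that

$$-\mathbb E\psi(p-q)\ge(1-\beta)g-\beta\,\mathbb E\psi+\beta\psi(q).$$

Points outside $D$ satisfy $-\psi(p-q)\le\tau$. To points in $D$, apply (15). Moreover, $\omega(q)\le\psi(q)+2W$ by Remark 2 and (15). Writing $X$ for the left-hand side of (16), we get

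$$X\le c_1V+2c_1\alpha W+(c_1\alpha-\beta)\psi(q).$$

If $c_1\alpha\le\beta$, this proves (16). Otherwise, take independent $p,p'$ with distribution $\pi$. By (15),

$$g=-\tfrac12\mathbb E\psi(p-p')\le c_1W.$$

As $\beta\,\mathbb E\psi+\tau\ge0$, we conclude that $X\le c_1W\le c_1^2\alpha W/\beta$. □

**Lemma 5.** *Algorithm 1 stops after $O(K^{d/(d+2)}\Lambda^3)$ sweeps. In the original variables, its output satisfies $\|\hat x-x^*\|\le\theta\|r_0\|/\mu$.*

*Proof.* The accuracy follows from Lemma 3. To count iterations, we bound the range of the potential and its increase in one iteration.

Let $N$ be the largest initial size of a list, so that $\ln N=O(\Lambda)$. On the lists, $\tau/2\le\omega\le4$, and $1\le Z\le1+\ln N$. The inequality $t\ln(1/t)\le t\ln(N/\tau)+\tau/N$ then gives $|\Phi(\pi)|=O(\Lambda W(\pi))$. By (11), throughout the run,

$$\Big|\sum_i\Phi(\pi_i)\Big|=O\big(\Lambda(K^{-1}+\delta^2)\big). \tag{17}$$

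Let $\pi_i$ and $\pi_i'$ be the distributions of two consecutive minimizers, and let $\pi_i^\circ=(\pi_i+\pi_i')/2$. Fix $i$ and use the notation of Lemma 4. We estimate

$$\Delta=\Phi(\pi)+\Phi(\pi')-2\Phi(\pi^\circ).$$

Because $t\ln t$ is convex and $\pi'$ vanishes on $D$, the first term of (13) contributes at least $V\ln2$ to $\Delta$. For the same reason,

$$\bar Z:=\frac{Z(\pi)+Z(\pi')}2\le Z(\pi^\circ)-\frac{\alpha\ln2}2.$$

The function $(W,Z)\mapsto W\ln(W/Z)$ is jointly convex. Thus the second term of (13) contributes at least

$$2W(\pi^\circ)\ln\frac{Z(\pi^\circ)}{\bar Z}\ge W\,\frac{Z(\pi^\circ)-\bar Z}{Z(\pi^\circ)}\ge\frac{\alpha W\ln2}{2(1+\ln N)}.$$

Hence $\Delta_i=\Omega\big((V_i+\alpha_iW_i)/\Lambda\big)$ for each $i$.

From (12) and $\varphi(x,y)\ge x^Ty$, we have $\sum_ig_i\ge\gamma$. The sum over $i$ of the left-hand sides of (16) is therefore at least

$$(1-\beta)\gamma-\frac\beta K-m\tau\ge\frac\gamma4.$$

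The feasible sets are convex and decreasing, so the midpoint of the two minimizers was feasible in the earlier iteration. This gives $\sum_i\Phi(\pi_i^\circ)\ge\sum_i\Phi(\pi_i)$, and consequently

$$\sum_i\Phi(\pi_i')-\sum_i\Phi(\pi_i)\ge\sum_i\Delta_i=\Omega\Big(\frac1{K\Lambda}\Big). \tag{18}$$

By (17) and (18), there are $O((1+K\delta^2)\Lambda^2)$ iterations, each using $O(\Lambda)$ sweeps. Step 1 uses $O(\delta^{-d}\Lambda^3)$ sweeps. The choice of $\delta$ in (9) gives the stated total. □

We can now prove the upper bound.

**Theorem 1.** *Suppose Assumptions 1–3 hold with $\kappa\ge1$, and let $a$ be given by (4). For any $z\in\mathbf R^n$ and $\varepsilon\in(0,1]$, a deterministic algorithm finds a residual pair $(x,r)$ with*

$$\|x-x^*\|\le\|r\|/\mu\le\varepsilon\|z-x^*\|$$

*in $O\big(\kappa^a\Lambda^3\log(2\kappa/\varepsilon)\big)$ sweeps.*

*Proof.* Let $(x,r)$ be a residual pair, $\nu>0$, and $r'=r+\nu(x-\hat x)$. Then $r+\nu(x-x^*)=r'+\nu(\hat x-x^*)$, and $r^T(x-x^*)\ge0$ by monotonicity. Therefore

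$$\max\{\|r\|,\ \nu\|x-x^*\|\}\le\|r'\|+\nu\|\hat x-x^*\|. \tag{19}$$

We show by induction on the recursion depth that Algorithm 2 halves the residual. In Step 1, strong monotonicity gives $\|x-x_0\|\le\|r_0\|/\mu$, so $\|r\|\le\|r_0\|/2$. Otherwise, Lemma 5 gives $M\mu\|\hat x-x^*\|\le\|r_0\|/4$. The starting residual in Step 3 has norm at most $(M+2)\|r_0\|$, so $b$ halvings give $\|r'\|\le\|r_0\|/4$. Now (19) yields $\|r\|\le\|r_0\|/2$.

The number of sweeps of Algorithm 2 satisfies $T(\kappa)\le2$ for $\kappa\le1/2$, and otherwise

$$T(\kappa)\le O(\kappa^a\Lambda^3)+b\,T(\kappa/M).$$

Since $b\le M^a/2$, we obtain $T(\kappa)=O(\kappa^a\Lambda^3)$.

To start, take

$$x_0=(H+LI)^{-1}(Lz-F(z)),\qquad r_0=L(z-x_0)+F(x_0)-F(z).$$

This is a residual pair. The map $z\mapsto x_0$ is $2$-Lipschitz and fixes $x^*$, so $\|r_0\|\le6L\|z-x^*\|$. It remains to apply Algorithm 2 $\lceil\log_2(6\kappa/\varepsilon)\rceil$ times. □

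*Remark 3.* For scalar monotone elements ($s=1$), Lemma 5 holds with $d=0$ and the same proof. Theorem 1 then holds with any fixed $a>0$, with a constant depending on $a$.

As in [1], uniform monotonicity can be dropped. Below, $\widetilde O$ hides powers of $\ln(3+mLR/\varepsilon)$.

**Corollary 1.** *Suppose Assumptions 1 and 2 hold, and let $z$, $R$, and $0<\varepsilon\le LR$ be given.*

*(i) If (3) has a solution within distance $R$ of $z$, then a residual pair with $\|r\|\le\varepsilon$ can be found in $\widetilde O((LR/\varepsilon)^a)$ sweeps.*

*(ii) If (1) has a solution within distance $R$ of $z$, then a point $x\in\mathscr C$ with $\|F(x)\|\le\varepsilon$ can be found in $\widetilde O((LR/\varepsilon)^{2a})$ sweeps, provided $\mathscr C$ is known.*

*Proof.* Let $x^*$ be the given solution.

(i) Add $\mu(x-z)$ to $H$, with $\mu=\varepsilon/(2R)$. The regularized solution is within $R$ of $z$, because resolvents are firmly nonexpansive. Theorem 1 gives a regularized residual $r'$ with $\|r'\|\le\mu R$. Inequality (19) uses only monotonicity, and it gives $\|r\|\le\varepsilon$ and $\|x-x^*\|\le2R$.

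(ii) Apply (i) with $H=L(I-P_{\mathscr C})$ and tolerance $\varepsilon'=\varepsilon^2/(16LR)$. For $D=\|x-P_{\mathscr C}x\|$, we have $LD^2\le r^T(x-x^*)\le2R\varepsilon'$. Hence $\|F(P_{\mathscr C}x)\|\le\varepsilon'+2LD\le\varepsilon$. □

If only the sum $H+F$ is $\mu$-strongly monotone, with $\mu\le L$, then part (i) with $\varepsilon=\mu R/2$ halves the distance bound. Restarting therefore gives the exponent $a$ in that setting as well.

## 4. Worst-Case Examples of Monotone Operator Equations

This section constructs problems on which no algorithm has a smaller exponent. Here $K\ge4$ is a free parameter, and $d$ is as in (6). Put

$$\eta=1\ \text{ in case (M)},\qquad\eta=1/K\ \text{ in case (G)},\qquad\mu=\eta/K.$$

For an integer $Q\geq1$, we now let $\delta=c_2Q^{-1/d}$. The constant $c_2\le1/8$ depends only on $s$. It is chosen so that the ball of radius $1/2$ in $\mathbf R^d$ and the unit sphere in $\mathbf R^{d+1}$ each contain $Q$ points at mutual distances at least $9\delta$.

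We first build an element that stores $Q$ signs and reveals at most one per evaluation.

**Lemma 6.** *In each of the cases (M) and (G), there are elements $E_\sigma$, $\sigma\in\{+,-\}^Q$, with a Lipschitz constant $L$ depending only on $s$, and points $p_j^\pm=(u_j^\pm,v_j^\pm)$, $1\le j\le Q$, with the following properties.*

*(i) For every $u$, there is an index $j(u)$ such that the result of an evaluation at $u$ depends on $\sigma$ only through $\sigma_{j(u)}$.*

*(ii) $E_\sigma(0)=0$ and $E_\sigma(u_j^{\sigma_j})=v_j^{\sigma_j}$.*

*(iii) $1\le\|u_j^\pm\|\le2$, $\|v_j^\pm\|\le2\eta$, and $\psi(p_j^\pm)\le2\mu$.*

*(iv) $\|u_j^+-u_j^-\|\le2\delta$ and $\psi(p_j^+-p_j^-)\le-2\eta\delta^2$.*

*Proof.* Write $u=(r,w)\in\mathbf R\times\mathbf R^{s-1}$.

*Case (M).* Choose $9\delta$-separated points $\vartheta_j$ in the ball of radius $1/2$, and a unit vector $e$. Fix a Lipschitz map $g_0$ that is the identity for $\|\vartheta\|\le2$ and vanishes for $\|\vartheta\|\ge3$. Set

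$$g(\vartheta)=g_0(\vartheta)+\sum_j\sigma_j\big(3\delta-\|\vartheta-\vartheta_j\|\big)_+\,e.$$

The summands have disjoint supports, and their sum is $1$-Lipschitz. Hence $g$ is monotone on the ball of radius $2$. Define

$$T(u)=\big(-g(\vartheta)^Tw,\ r\,g(\vartheta)\big),\qquad\vartheta=w/r,$$

for $r>0$, and $T(u)=0$ otherwise. This map is positively homogeneous, vanishes outside the cone $\|w\|\le3r$, and is Lipschitz uniformly in $Q$ and $\sigma$. For $r,r'>0$, direct expansion gives $T(u)^Tu=0$ and

$$\big(T(u)-T(u')\big)^T(u-u')=rr'\big(g(\vartheta)-g(\vartheta')\big)^T(\vartheta-\vartheta'). \tag{20}$$

Thus $T$ is monotone on the cone $\|w\|<2r$.

To obtain monotonicity elsewhere, use the convex function $\Gamma(u)=\frac12(\|u\|-\sqrt2\,r)_+^2$, which vanishes on $\|w\|\le r$. Where $\Gamma$ is positive, its Hessian is

$$\nu\nu^T+\Big(1-\frac{\sqrt2\,r}{\|u\|}\Big)(I-\hat u\hat u^T),\qquad\hat u=\frac u{\|u\|},\quad\nu=\hat u-(\sqrt2,0).$$

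This matrix is bounded, and it is positive definite because $\nu^T\hat u>0$. By homogeneity and compactness, it is uniformly positive definite at nonzero points outside the cone $\|w\|<2r$. For a large enough constant $C$, the Lipschitz map $E_\sigma=T+C\nabla\Gamma$ therefore has, almost everywhere, a Jacobian with positive semidefinite symmetric part. Hence it is monotone.

Property (i) follows from the disjoint supports. Take $u_j^\pm=(1,\vartheta_j\mp\delta e)$. When $\sigma_j=\pm$, the value of $g$ at $\vartheta_j\mp\delta e$ is $\vartheta_j\pm\delta e$; let $v_j^\pm$ be the corresponding value of $T$. Then (ii) and (iii) hold. The expansion used in (20) gives $\psi(p_j^+-p_j^-)=-4\delta^2$, proving (iv).

*Case (G).* Choose $9\delta$-separated unit vectors $e_j\in\mathbf R^{s-1}$ and unit vectors $t_j\perp e_j$. Define

$$\nu_j^\pm=\big(-1+2\delta^2,\ e_j\pm\delta t_j\big),\qquad z_j^\pm=\big(1,\ (1-\delta^2)e_j\mp\delta t_j\big).$$

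Let $\mathcal K=\{u:\|w\|\le r\}$, and let $\mathcal K_\sigma$ be its intersection with the half-spaces $u^T\nu_j^{\sigma_j}\le0$. Take $E_\sigma=\nabla f_\sigma$, where $f_\sigma=\frac12\operatorname{dist}^2(\cdot,\mathcal K_\sigma)$. This gradient is $1$-Lipschitz.

Let $D_j$ be the set of $u\in\mathcal K$ with $u^T\nu_j^+\ge0$ or $u^T\nu_j^-\ge0$. For nonzero $u\in D_j$, the distance $\Delta=\|w/r-e_j\|$ satisfies $1-2\delta^2\le1-\Delta^2/2+\delta\Delta$, so $\Delta<4\delta$. Hence distinct sets $D_j$ meet only at $0$.

If $P_{\mathcal K}u$ is zero or lies in no $D_j$, it equals $P_{\mathcal K_\sigma}u$ for every $\sigma$. Otherwise, it lies in exactly one $D_j$. The projection of $u$ onto the intersection of $\mathcal K$ with the $j$th half-space either equals $P_{\mathcal K}u$ or lies on the bounding hyperplane. In both cases it belongs to $D_j$, and so satisfies all the other constraints. This proves (i).

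Finally, $z_j^\pm\in\mathcal K$, $(z_j^\pm)^T\nu_j^\pm=0$, $(z_j^\mp)^T\nu_j^\pm=2\delta^2$, and $\|\nu_j^\pm\|^2\le2$. Take $v_j^\pm=\eta\nu_j^\pm$ and $u_j^\pm=z_j^\pm+v_j^\pm$. When $\sigma_j=\pm$, the projection of $u_j^\pm$ onto $\mathcal K_\sigma$ is $z_j^\pm$, which gives (ii). Also,

$$\psi(p_j^\pm)=\|v_j^\pm\|^2\le2\mu,\qquad\psi(p_j^+-p_j^-)=-4\eta(1-\eta)\delta^2,$$

and (iii) and (iv) follow. □

The next lemma is a standard form of coset coding [23]. We identify bits with signs.

**Lemma 7.** *Let $k$ be a sufficiently large power of two, and let $N\le k^2$ be a power of two. There are $N$ disjoint nonempty classes of words in $\{+,-\}^k$ such that words in different classes differ in more than $k/16$ positions, and any $k/16$ letters of a uniformly random word of a given class are independent and uniform.*

*Proof.* Choose uniformly random binary matrices $B_1$ and $B_2$ with $k$ rows and with $\log_2N$ and $k/2$ columns, respectively. The class of $y$ is $B_1y+\operatorname{range}B_2$. At most $2^{0.34k}$ vectors have weight at most $k/16$.

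The probability that some $B_1y+B_2z$ with $y\ne0$ is such a vector is at most $k^22^{-0.16k}$. The probability that a nonzero vector of this kind is orthogonal to all columns of $B_2$ is at most $2^{-0.16k}$. For large $k$, some choice avoids both events. Avoiding the first gives the distance property. Avoiding the second makes any $k/16$ rows of $B_2$ independent, which gives the uniformity. □

**Theorem 2.** *Fix $s$ and one of the cases (M) and (G). There is $c>0$ such that, for every sufficiently large $\kappa$, there exist $m=O(\kappa^3)$, a polytope $\mathscr C\subset\mathbf R^{sm}$, a radius $R$, and a finite family of problems (3) with the following properties.*

*(i) Assumptions 1–3 hold with $L/\mu=\kappa$ and $H=\mu I+N_{\mathscr C}$. The $A_i$ select disjoint blocks of coordinates, and $\|x^*\|\le R$.*

*(ii) Every randomized algorithm using at most $c\kappa^a$ sweeps returns, on some problem of the family, a point with $\|\hat x-x^*\|>R/5$ with probability at least $3/4$.*

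*Proof.* Choose $K$ so that $L/\mu=\kappa$, with $L$ from Lemma 6. Take powers of two $Q$ and $k$ with

$$K^{d/(d+2)}\le Q<2K^{d/(d+2)},\qquad2K\le k<4K,$$

and put $J=\lfloor K\delta^2/448\rfloor$. Then $J\le Q\le k$ and $J=\Omega(\kappa^a)$.

*The polytope.* In the plane over the field with $k$ elements, fix $Q$ slopes and consider the $N=Qk$ lines having these slopes. Order the $k$ points of each line. Label the classes of Lemma 7 by these lines, and call their members codewords.

There are $J$ *stages*. In each stage, every point of the plane carries two blocks of $s$ variables. Thus $m=2Jk^2=O(\kappa^3)$.

Fix a line $\ell_1$. A sequence of codewords $\mathbf w=(w_1,\dots,w_J)$ determines lines $\ell_2,\dots,\ell_J$, where $\ell_{t+1}$ is the label of $w_t$. Define $x(\mathbf w)$ as follows. In stage $t$, consider a point of $\ell_t$. If $\ell_t$ has the $j$th slope and the letter of $w_t$ at this point is $\pm$, set its two blocks equal to $u_j^\pm$ and $u_j^\mp$. All other blocks are zero. Define $y(\mathbf w)$ in the same way, with $v_j^\pm$ in place of $u_j^\pm$.

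Let $\mathscr C$ be the convex hull of all the $x(\mathbf w)$, and let $R=\sqrt{8Jk}$, so that $\|x(\mathbf w)\|\le R$. We claim that, for $x=x(\mathbf w)$, $y=y(\mathbf w)$, and $x'=x(\mathbf w')$,

$$(y+\mu x)^T(x'-x)\ge0. \tag{21}$$

In a stage where $\ell_t=\ell_t'$, equal letters contribute zero. Each differing letter contributes, through its two blocks,

$$-\psi(p_j^+-p_j^-)-\mu\|u_j^+-u_j^-\|^2\ge\eta\delta^2.$$

In a stage where $\ell_t\ne\ell_t'$, the lines share at most one point. By Lemma 6(iii), the stage contributes at least $-12k\mu-16\eta\ge-28k\mu$.

If the lines never differ, (21) is immediate. Otherwise, in the stage preceding the first difference, the lines agree and the codewords have different labels. The total is then at least

$$\frac{k\eta\delta^2}{16}-28Jk\mu\ge0,$$

which proves (21).

*The random problem.* For each stage $t$, choose a uniformly random permutation $\Sigma_t$ of the lines. For each line $\ell$, choose a uniformly random codeword $w_{t,\ell}$ with label $\Sigma_t(\ell)$. These choices are made independently.

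Every point of the plane lies on one line of each slope. In stage $t$, let $\sigma_j$ be the letter at that point of $w_{t,\ell}$, where $\ell$ is the line of the $j$th slope through it. Assign the elements $E_\sigma$ and $E_{-\sigma}$ to its two blocks.

Define the *true path* by $\ell_{t+1}=\Sigma_t(\ell_t)$, and put $\mathbf w=(w_{t,\ell_t})_{t\le J}$. Lemma 6(ii) gives $F(x(\mathbf w))=y(\mathbf w)$. By (21), the solution is $x^*=x(\mathbf w)$.

*The information gained by an algorithm.* By averaging, it suffices to consider a deterministic algorithm on this random problem. Suppose it makes $T\le J/1000$ sweeps. By Lemma 6(i), each element evaluation can be answered by revealing one letter, whose position is determined by the query. We reveal that letter.

Once more than $k/16$ letters of $w_{t,\ell}$ have been requested, call $(t,\ell)$ *open* and reveal the whole word. A sweep makes $2k^2$ requests in each stage. Thus at most $32kT\le0.032N$ lines per stage are ever opened.

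By Lemma 7, the probability of any given history of answers depends on the permutations only through their values at open pairs. Conditionally on the history, the permutations are therefore independent and uniform subject to those values.

Let $t^*$ be the first stage at which $(t,\ell_t)$ is not open, with $t^*=J+1$ if there is none. It is determined by the history. If $t^*<J$, the line $\ell_{t^*+1}$ is conditionally uniform on at least $0.968N$ lines. Applying further independent permutations cannot increase the largest point probability. Hence

$$\Pr(\ell_t=\ell\mid\text{history})\le\frac1{0.968N}\qquad\text{for all }t>t^*\text{ and all }\ell. \tag{22}$$

The pairs opened by a sweep are determined by the preceding history. Among them, at most one pair of the true path belongs to stage $t^*$, and (22) applies to those in later stages. Summing over the sweeps, the expected number of open pairs on the true path is at most

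$$T+\frac{0.032}{0.968}J\le0.035J.$$

By Markov's inequality, with probability at least $0.86$, the final value satisfies $t^*-1<J/4$. In that event, for $J\geq4$, at least $J/2$ stages lie beyond $t^*$.

In a given stage, vectors built on different lines have squared distance at least $4(k-1)$. So there is at most one line for which the corresponding part of $\hat x$ can have squared error below $k-1$. By (22), the probability that this happens in some stage beyond $t^*$ is at most $2J/N\le2/k$. Therefore, for large $\kappa$, with probability at least $3/4$,

$$\|\hat x-x^*\|^2\ge\frac{J(k-1)}2>\frac{R^2}{25}.$$

This proves (ii). □

*Remark 4.* In these examples, $\Lambda=O(\log\kappa)$. Thus Theorem 1, with $z=0$ and $\varepsilon=1/5$, is optimal up to a factor $O(\log^4\kappa)$. A residual of size $\mu R/5$ implies an error of at most $R/5$, so the exponent in Corollary 1(i) is optimal too.

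*Remark 5.* The lower bound also holds for single-valued equations. Replace $N_{\mathscr C}$ by $\lambda(I-P_{\mathscr C})$, and let $x_\lambda$ be the new solution. Put $\nu=\lambda(x_\lambda-P_{\mathscr C}x_\lambda)$ and $\nu^*=-F(x^*)-\mu x^*$. Monotonicity of $F$ and $N_{\mathscr C}$ gives

$$\mu\|x_\lambda-x^*\|^2\le\frac{(\nu^*-\nu)^T\nu}\lambda\le\frac{\|\nu^*\|^2}{4\lambda}.$$

The family is finite and the last inequality in the proof of Theorem 2 is strict. Hence part (ii) of that theorem persists for a sufficiently large known $\lambda$.

## 5. Conclusions

For strongly monotone problems made of a known part and unknown Lipschitz monotone elements of fixed dimension $s\ge2$, the worst-case number of sweeps has condition-number exponent $(s-1)/(s+1)$. For gradient elements with $s\ge3$, the exponent is $(s-2)/(2s)$. Small elements therefore give a polynomial saving over the unstructured bounds, with no further smoothness and only polylogarithmic dependence on their number.

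Several questions are not settled here. The lower bound uses a known nonlinear coupling, so a smaller exponent may be possible when $H$ is affine. The exponent $2a$ in Corollary 1(ii) is only an upper bound. The algorithm needs access to individually monotone elements, and a sparse Jacobian alone is not covered. Finally, its auxiliary programs have a number of variables that is polynomial for fixed $s$ but very large, and it remains open whether inexpensive iterations can attain the same exponents.
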